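# Counterfactual Consistency under Lossy Representations: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal abstraction replaces a detailed model with a coarser one that should answer the same causal questions. The main theorem of Xia & Bareinboim (2025) asserts that this is possible for all counterfactual queries, however lossy the coarsening, if each high-level intervention is read as a prescribed random low-level intervention. We give a short proof based on one substitution and the uniqueness of solutions in recursive models. The statement needs one correction. When the random intervention is drawn independently of the variable's natural value, as originally specified, the theorem is false. When the draw keeps any natural value that already fulfils the intervention, its prescribed law is preserved and the theorem holds unit by unit, with arbitrary confounding. We also show that the uncorrected construction succeeds whenever any model does.

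## 1 Introduction

Causal questions are usually posed in coarser terms than the mechanisms that settle them. One asks about a cheap insurance plan without naming the plan, or about total cholesterol without naming its composition. Such an intervention can be carried out in several ways, with different results (Spirtes & Scheines, 2004).

Theories of abstraction study this problem through a low-level structural causal model (SCM) $\mathcal M_L$, a high-level SCM $\mathcal M_H$, and a map $\tau$ between their values (Rubenstein et al., 2017; Beckers & Halpern, 2019). Xia & Bareinboim (2024) compare the two models on observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) queries. They assume the abstract invariance condition (AIC), under which merged values act alike on their high-level children.

Xia & Bareinboim (2025), hereafter XB, drop the AIC. Their Theorem 1, on which their graphical and identification results are built, states that their Algorithm 1 returns a *projected abstraction* that agrees with $\mathcal M_L$ on every high-level $\mathcal L_3$ query. The proof, which is the only one we know of, imports a construction and an equivalence result from the 2024 paper. It then rewrites a general counterfactual probability in twelve steps.

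In this paper, we check directly that the image of a low-level solution solves the high-level equations. The same check gives both conclusions of the theorem. It uses no outside result and expands no query.

The check also exposes a tacit requirement: imposing a high-level value that already holds must not alter the low-level state. XB's sampling scheme violates it, and **their theorem is false as printed**, even in their running example. We prove it for all models, abstraction functions and queries after changing only how the draws are coupled to the natural values. The coupling is a known one, a form of imaging (Lewis, 1976; Pearl, 2017) and a case of the maximally coupled policies of Levis et al. (2024).

In Sec. 2, we state the theorem and show that a correction is needed. In Sec. 3, we give a consequence for inference from data. Proofs are in App. A, and App. A.1 alone proves the main theorem.

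### 1.1 Preliminaries

As in XB, an SCM $\langle \mathbf U,\mathbf V,\mathcal F,P(\mathbf U)\rangle$ is recursive, its endogenous domains are finite, and $P(\mathbf U)$ is arbitrary. Its equations therefore have exactly one solution for each intervention and each exogenous value $u$. All maps are measurable. We write $\mathcal D_X$ for the domain of $X$ and $c_{<i}$ for $(c_1,\dots,c_{i-1})$.

**Definition 1 (Constructive Abstraction Function; Xia & Bareinboim, 2024).** Let $C_1,\dots,C_n$ be disjoint sets of low-level variables, called clusters, ordered so that no cluster contains an ancestor of an earlier one. Some variables may be left unclustered. A constructive abstraction function $\tau$ applies a surjection $\tau_i:\mathcal D_{C_i}\to\mathcal D_{V_i}$ to each cluster, giving high-level variables $\mathbf V_H=\{V_1,\dots,V_n\}$. ∎

In the equations for $C_i$, repeatedly substitute the equation of every input that lies in $C_i$ or in no cluster. By acyclicity this ends with

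$$C_i=g_i(C_{<i},\mathbf U_L).\tag{1}$$

Eq. 1 stays valid under any intervention on other clusters, since none of the substituted equations is replaced. Let $\mathcal M_C$ be the SCM with these equations.

Under interventions on whole clusters, the solution of $\mathcal M_C$ at $u$ is thus the restriction of the solution of $\mathcal M_L$ at $u$. Beckers & Halpern (2019, Def. 3.13) call one model an abstraction of another when surjections of endogenous and exogenous values carry solutions to solutions under corresponding allowed interventions. Restriction and the identity are such surjections, so $\mathcal M_C$ is an abstraction of $\mathcal M_L$ in their sense.

**Definition 2 (Projected Abstraction; XB, Prop. 1 and Def. 6).** Consider a model over $C_1,\dots,C_n$ and surjections $\delta_i:\mathcal D_{V_i}\times\mathcal D_{S_i}\to\mathcal D_{C_i}$. A model over $\mathbf V_H$ with additional unobserved inputs $S_i$ is a *partial projection* of it if the following holds. Whenever $c=\delta(v,s)$ solves the first model at $u$ under $C_I\gets c_I$, the value $v$ solves the second at $(u,s)$ under $V_I\gets v_I$. A partial projection of a Beckers–Halpern abstraction of $\mathcal M_L$ is a *projected abstraction* of $\mathcal M_L$. ∎

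## 2 Abstractions under Soft Interventions

To carry out $V_i\gets v$ on the low level, one must pick a member of $\tau_i^{-1}(v)$. A *section* of $\tau_i$ makes one such pick for every $v$. That is, it is a map $s$ with $\tau_i(s(v))=v$.

**Definition 3 (Realization and Consistency).** A *unit* $\omega=(u,e)$ consists of a value of $\mathbf U_L$ and a value of independent auxiliary noise. A *realization* $\sigma$ assigns a section $\sigma_i(\cdot\mid c_{<i},\omega)$ to each $i$, $c_{<i}$ and $\omega$. For a high-level intervention $x=(x_i)_{i\in I}$, let $\mathbf C_{[x]}(\omega)$ be the solution of

$$c_i=\begin{cases}\sigma_i(x_i\mid c_{<i},\omega)& i\in I,\\ g_i(c_{<i},u)& i\notin I.\end{cases}\tag{2}$$

A high-level $\mathcal L_3$ query is the probability of a joint event about solutions $\mathbf V_{[x]},\mathbf V_{[x']},\dots$. Its low-level counterpart is the probability of the same event about $\tau(\mathbf C_{[x]}),\tau(\mathbf C_{[x']}),\dots$. A high-level SCM is *$\mathcal L_3$-$\tau$ consistent* with $\mathcal M_L$ if the two always agree. It is *$\mathcal L_2$-$\tau$ consistent* if they agree on queries with a single $x$. ∎

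These are the queries of XB (Def. 7). All terms of a query share $\omega$, which implements XB's convention that a repeated intervention reuses its draw.

XB also prescribe the law of the draws. It depends on a *context* $H_i=h_i(C_{<i},\mathbf U_L)$, made up of the parents and the confounded part of the exogenous input. We allow any function $h_i$, so both low-level and high-level parents are covered, as are the response variables of their App. B.2. Put

$$p_i(c\mid h)=P(C_i=c\mid H_i=h),\qquad \bar p_i(v\mid h)=\sum_{c\in\tau_i^{-1}(v)}p_i(c\mid h).$$

On $\tau_i^{-1}(v)$, let $q_i(c\mid v,h)=p_i(c\mid h)/\bar p_i(v\mid h)$, taken to be uniform if the denominator vanishes. XB's Eq. 11 asks that the draw for $v$ have law $q_i(\cdot\mid v,H_i)$, and they sample different values of $v$ separately. The *prescribed law* is therefore

$$P\big(\sigma_i(\cdot\mid C_{<i},\omega)=s\;\big|\;H_i\big)=\prod_v q_i(s(v)\mid v,H_i).\tag{3}$$

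Eq. 3 leaves open how the draw is related to the natural value $g_i(c_{<i},u)$. XB make the two independent given the context (Algorithm 1, line 8, and App. B). We call this the *independent realization* $\rho$. It samples $\rho_i(v\mid c_{<i},\omega)$ from $q_i(\cdot\mid v,h_i(c_{<i},u))$ by inverse transform, using its own independent uniform variable $E_{i,v}$.

**Example 1.** In XB's running example, a company $Z$ sells a plan $X\in\{x_1,x_2,x_3\}$. The plan probabilities are $(0.4,0.1,0.5)$ for company $z_1$ and $(0.1,0.4,0.5)$ for $z_2$. The outcome of a claim is $Y=U_Y^X$, where $U_Y^{x_1},U_Y^{x_2},U_Y^{x_3}$ are independent bits with means $0.9,0.1,0.9$. The map $\tau$ merges $x_1$ and $x_2$ into $x_C$, and the context of $X$ is $Z$.

Setting a variable to the value it already has does not change a solution. Hence every high-level SCM satisfies

$$P(X_H=x_C,\;Y_{[x_C]}\neq Y)=0.\tag{4}$$

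Under $\rho$, for either company, the natural plan and the drawn plan are distinct members of $\{x_1,x_2\}$ with probability $0.4\cdot0.2+0.1\cdot0.8=0.16$. Their outcomes then differ with probability $0.9^2+0.1^2=0.82$. The low-level counterpart of Eq. 4 is $0.1312$, so under $\rho$ no SCM at all is $\mathcal L_3$-$\tau$ consistent with $\mathcal M_L$. ∎

### 2.1 Stable Realizations

The example fails because the intervention replaces a plan that already met its requirement.

**Definition 4 (Stability).** A realization is *stable* if $\sigma_i(v\mid c_{<i},\omega)=g_i(c_{<i},u)$ whenever $\tau_i(g_i(c_{<i},u))=v$. The stable version of $\rho$ is

$$\sigma_i^*(v\mid c_{<i},\omega)=\begin{cases}g_i(c_{<i},u)&\text{if }\tau_i(g_i(c_{<i},u))=v,\\ \rho_i(v\mid c_{<i},\omega)&\text{otherwise.}\end{cases}\tag{5}$$

∎

We now write XB's construction with the realization as an input. The three steps below correspond to lines 4, 8 and 9 of their algorithm, and $\sigma=\rho$ gives the printed version.

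> **Algorithm 1.** The high-level model $\mathcal M_H(\sigma)$.
>
> 1. Let $S_i$ range over the sections of $\tau_i$, and put $\delta_i(v,s)=s(v)$.
> 2. Generate $S_i\gets\sigma_i\big(\cdot\mid\delta(V_{<i},S_{<i}),\omega\big)$.
> 3. Give $V_i$ the mechanism $f_i^H(v_{<i},s_{<i},u)=\tau_i\big(g_i(\delta(v_{<i},s_{<i}),u)\big)$.

As in XB's Example 2, the unobserved input $S_i$ may respond to earlier high-level values. Formally, the exogenous variable is the table $v_{<i}\mapsto S_i$ that step 2 determines from $\omega$, and a fixed value $s_i$ is supplied as a constant table. Solving $\mathcal M_H(\sigma)$ at $\omega$ amounts to solving the recursive system in steps 2 and 3.

**Theorem 1 (Construction and Consistency).** *For every SCM $\mathcal M_L$, every constructive abstraction function $\tau$ and every choice of contexts:*

*(a) For every realization $\sigma$, the model $\mathcal M_H(\sigma)$ is a projected abstraction of $\mathcal M_L$.*

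*(b) For every stable $\sigma$, its solutions satisfy $\mathbf V_{[x]}(\omega)=\tau(\mathbf C_{[x]}(\omega))$ for all $x$ and $\omega$. In particular, it is $\mathcal L_3$-$\tau$ consistent with $\mathcal M_L$.*

*(c) The stable realization $\sigma^*$ has the prescribed law of Eq. 3.* ∎

In words, $\mathcal M_H(\sigma^*)$ has both properties claimed by XB, with no added assumption on $\mathcal M_L$ or $\tau$. The agreement holds for each unit as well as in distribution.

**Example 2.** Continuing Example 1, $\sigma^*$ keeps the plans $x_1$ and $x_2$ under $X_H\gets x_C$, so Eq. 4 holds on both levels. Given $z_1$, the resulting plan is $x_1$ with probability $0.4+0.5\cdot0.8=0.8$. Hence $P(Y_{[x_C]}=1\mid z_1)=0.74$, which is the value XB report. ∎

The next result covers the printed algorithm, and any other realization one might prefer.

**Proposition 1 (Optimality).** *Let $\sigma$ be any realization. If some SCM over $\mathbf V_H$ is $\mathcal L_3$-$\tau$ consistent with $\mathcal M_L$ under $\sigma$, then so is $\mathcal M_H(\sigma)$.* ∎

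Together with Thm. 1(a), this proves the printed theorem in every instance where a consistent model exists.

Finally, we compare $\rho$ with $\sigma^*$. Split $\mathbf U_L$ into independent blocks $K,N_1,\dots,N_n$ such that $g_i$ reads only its low-level parent clusters $\mathrm{Pa}_i$, a part $K_i$ of $K$, and its private noise $N_i$. Such a split always exists, because blocks may be empty and dependence within $K$ is unrestricted. We call the contexts $H_i=(\mathrm{Pa}_i,K_i)$ *full*. Since $N_i$ is independent of $H_i$, we can and do take $p_i(c\mid h)=P(g_i(h,N_i)=c)$ for every $h$.

**Proposition 2 (Interventional Agreement).** *With full contexts, each $\mathbf C_{[x]}$ has the same law under $\rho$ as under $\sigma^*$. Moreover, $\mathcal M_H(\rho)$ is $\mathcal L_2$-$\tau$ consistent with $\mathcal M_L$.* ∎

In words, with full contexts the correction affects only queries that combine several worlds, and the printed algorithm is right on the first two layers.

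## 3 Inference from the Projected Graph

When $\mathcal M_L$ is unknown, XB reason from a graph. Assume full contexts, with the variables of $K$ mutually independent and each read by at least two clusters. The cluster diagram $\mathcal G$ has $V_j\to V_i$ if $g_i$ reads $C_j$, and $V_j\leftrightarrow V_i$ if $K_j$ and $K_i$ overlap.

**Definition 5 (Projected Graph; XB, Def. 8).** Given $\mathbf V^\dagger\subseteq\mathbf V_H$, let $\mathcal G^\dagger$ be the closure of $\mathcal G$ under the following rules, for $X\in\mathbf V^\dagger$ and $Z\ne Y$.

1. From $Z\to X\to Y$, add $Z\to Y$.
2. From $Z\leftrightarrow X\to Y$, add $Z\leftrightarrow Y$ and $X\leftrightarrow Y$.
3. From $Z\leftarrow X\to Y$, add $Z\leftrightarrow Y$. ∎

Call $\mathbf V^\dagger$ *adequate* if, for each $V_j\notin\mathbf V^\dagger$, the following functions depend on $c_j$ only through $\tau_j(c_j)$:

- every $\tau_i\circ g_i$;
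- every $g_i$ with $V_i\in\mathbf V^\dagger$.

The first condition says that $\mathbf V^\dagger$ contains XB's AIC violators. The second cannot be omitted (App. B, Ex. 4). The set $\mathbf V_H$ is always adequate.

**Theorem 2 (Interventional Soundness).** *If $\mathbf V^\dagger$ is adequate, then $\mathcal M_H(\rho)$ can be written with a causal diagram contained in $\mathcal G^\dagger$. Consequently, any formula that identifies an $\mathcal L_2$ query from $\mathcal L_2$ data in $\mathcal G^\dagger$ also holds for their low-level counterparts, under both $\rho$ and $\sigma^*$.* ∎

XB state their graphical theorem for $\mathcal L_3$. That version cannot be kept alongside their Theorem 1 under any realization (App. B, Ex. 3).

## 4 Conclusion

The construction theorem for projected abstractions follows from one substitution, once interventions preserve low-level values that already fulfil them (Thm. 1). With independent draws the theorem can fail (Ex. 1), but only when no consistent model exists (Prop. 1). With full contexts, the two kinds of draw have the same interventional distributions (Prop. 2) and support the same graphical inferences about them (Thm. 2).

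## A Proofs

### A.1 Proof of Theorem 1

Suppose that $c=\delta(v,s)$. Then $v=\tau(c)$, because each $s_j$ is a section. At every index where $c_i=g_i(c_{<i},u)$, step 3 therefore gives

$$f_i^H(v_{<i},s_{<i},u)=\tau_i\big(g_i(c_{<i},u)\big)=\tau_i(c_i)=v_i.\tag{6}$$

**(a)** Every value of $C_i$ is picked by some section, so $\delta_i$ is surjective. If $c=\delta(v,s)$ solves $\mathcal M_C$ at $u$ under $C_I\gets c_I$, then Eq. 6 holds for all $i\notin I$. Thus $v$ solves $\mathcal M_H(\sigma)$ at $(u,s)$ under $V_I\gets v_I$. So $\mathcal M_H(\sigma)$ is a partial projection of $\mathcal M_C$, which is an abstraction of $\mathcal M_L$ by Sec. 1.1.

**(b)** Fix $x$ and $\omega$, and put

$$c=\mathbf C_{[x]}(\omega),\qquad v=\tau(c),\qquad s_i=\sigma_i(\cdot\mid c_{<i},\omega).$$

For $i\in I$, Eq. 2 gives $v_i=x_i$ and $s_i(v_i)=c_i$. For $i\notin I$, stability gives $s_i(v_i)=c_i$. Hence $c=\delta(v,s)$. It follows that $(v,s)$ satisfies step 2 for all $i$ and, by Eq. 6, step 3 for all $i\notin I$. Solutions are unique, so $\mathbf V_{[x]}(\omega)=v$.

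This holds for all $x$ at the same $\omega$. A query and its low-level counterpart are therefore probabilities of the same set of units.

**(c)** The section $\sigma_i^*(\cdot\mid C_{<i},\omega)$ equals $s$ exactly when, for some $w$, we have $C_i=s(w)$ and $\rho_i$ picks $s(v)$ for all $v\ne w$. These events are disjoint for different $w$. Given $H_i=h$, the picks of $\rho_i$ are independent of one another and of $C_i$. The conditional probability is thus

$$\sum_w p_i(s(w)\mid h)\prod_{v\neq w}q_i(s(v)\mid v,h)=\sum_w\bar p_i(w\mid h)\prod_v q_i(s(v)\mid v,h).$$

Since $\sum_w\bar p_i(w\mid h)=1$, this is Eq. 3. ∎

### A.2 Remaining Proofs of Sec. 2

**Proof of Proposition 1.** In any SCM, if $v$ is the solution under $x$ and $i\notin I$, then setting all other variables to $v_{-i}$ leaves $V_i=v_i$. This is a property of the finite family $(\mathbf V_{[x]})_x$. If a consistent SCM exists, then $(\tau(\mathbf C_{[x]}))_x$ has the law of such a family, so it has the property almost surely.

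Fix a unit where it does, and fix $x$. Put $v=\tau(\mathbf C_{[x]})$, generate $s$ from $v$ by step 2, and put $d=\delta(v,s)$. Then $d_j=\sigma_j(v_j\mid d_{<j},\omega)$ for all $j$, so $d$ agrees with $\mathbf C_{[v_{-i}]}$ before index $i$. For $i\notin I$,

$$f_i^H(v_{<i},s_{<i},u)=\tau_i\big(g_i(d_{<i},u)\big)=\tau_i\big(C_{i[v_{-i}]}\big)=v_i.$$

Also $v_I=x$. Hence $\tau(\mathbf C_{[x]})$ is almost surely the solution of $\mathcal M_H(\sigma)$ under $x$, for every $x$. ∎

**Proof of Proposition 2.** Define redrawn mechanisms

$$\tilde g_i(c_{<i},\omega)=\rho_i\big(\tau_i(g_i(c_{<i},u))\mid c_{<i},\omega\big).$$

We have $\tau_i\circ\tilde g_i=\tau_i\circ g_i$. So $\rho$ is stable for $\tilde g$, and Algorithm 1 applied to $(\tilde g,\rho)$ returns $\mathcal M_H(\rho)$. By Thm. 1(b), it now suffices to show that Eq. 2 gives the same law for the three pairs $(g,\rho)$, $(g,\sigma^*)$ and $(\tilde g,\rho)$.

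In each case, cluster $i$ is a function of its context $h$, of $N_i$, and of $E_i=(E_{i,v})_v$. The pair $(N_i,E_i)$ is independent of $K$ and the earlier clusters. Condition on $K$ and the earlier clusters.

- If $i\in I$, the law of cluster $i$ is $q_i(\cdot\mid x_i,h)$. For $\rho$ this is the definition. For $\sigma^*$ it is the calculation in Thm. 1(c), with $g_i(h,N_i)$ in place of $C_i$.
- If $i\notin I$, the law is $p_i(\cdot\mid h)$. For $g$ this is the definition. For $\tilde g$ it follows from $\bar p_i(\tau_i(c)\mid h)\,q_i(c\mid\tau_i(c),h)=p_i(c\mid h)$.

The three joint laws agree by the chain rule. ∎

### A.3 Proofs of Sec. 3

**Proof of Theorem 2.** Identify vertices with their indices. Let $A(i)$ be the set of $a\neq i$ with a directed path to $i$ in $\mathcal G$ whose vertices other than $i$ all lie in $\mathbf V^\dagger$. Put $A^+(i)=A(i)\cup\{i\}$.

The decoded value $\delta_a(v_a,S_a)$ is a function of $v_a$, $K_a$, $E_a$ and the decoded parents of $a$. Substitute this repeatedly into $f_i^H$ for $a\in\mathbf V^\dagger$. By adequacy, and because $q_a$ is computed from $g_a$, a parent $j\notin\mathbf V^\dagger$ enters only through $v_j$. The resulting mechanism reads only:

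- the high-level parents of vertices in $A^+(i)$;
- $N_i$, the $K_a$ with $a\in A^+(i)$, and the $E_a$ with $a\in A(i)$.

Rule 1, applied along a path, gives an arrow from each of these parents to $i$. In particular, $a\to i$ is in $\mathcal G^\dagger$ for every $a\in A(i)$.

Now suppose the mechanisms of $i\neq k$ share an exogenous variable. If $A(i)$ meets $A(k)$, rule 3 gives $i\leftrightarrow k$. Otherwise the variable lies in $K_a\cap K_b$ for some $a\in A^+(i)$ and $b\in A^+(k)$.

- If $a=k$, then $k\in A(i)$ and $k$ has a bidirected edge in $\mathcal G$. Either that edge is $k\leftrightarrow i$, or rule 2 adds $k\leftrightarrow i$. The case $b=i$ is symmetric.
- If $a\neq k$ and $b\neq i$, then $a\neq b$ because $A(i)$ and $A(k)$ are disjoint. So $a\leftrightarrow b$ is in $\mathcal G$. If $a\neq i$, rule 2 at $a$ gives $i\leftrightarrow b$. If $b\neq k$, rule 2 at $b$ then gives $i\leftrightarrow k$.

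The diagram is therefore contained in $\mathcal G^\dagger$, and adding ignored arguments makes it equal to $\mathcal G^\dagger$. Identification formulas for $\mathcal G^\dagger$ thus hold in $\mathcal M_H(\rho)$. Prop. 2 transfers them to the low level. ∎

## B Additional Examples

**Example 3 (Dependence across Worlds).** Let $Z,U_0,U_1$ be independent fair bits. Let $X=(U_Z,U_{1-Z})$, and let $Y$ be the second coordinate of $X$. The map $\tau$ keeps $Z$, $Y$ and the first coordinate $X_H$ of $X$. With $\mathbf V^\dagger=\{X_H\}$, the projected graph has $Z\to X_H\to Y$ and $Z\to Y$, and no bidirected edge.

This graph implies that $Y_{[Z=0]}$ is independent of $X_{H[Z=1]}$ given $X_{H[Z=0]}$. On the low level these three variables are $U_1$, $U_1$ and $U_0$, so the independence fails. Only the unmerged variable $Z$ is intervened on, so the realization plays no role. Every $\mathcal L_3$-$\tau$ consistent model therefore violates a counterfactual constraint of $\mathcal G^\dagger$. ∎

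**Example 4 (A Hidden Chain).** Let a fair bit be copied along $Z\to X\to W\to Y$, and let $\tau$ collapse each of $X$ and $W$ to a single value. Only $W_H$ is an AIC violator, since the child of $X_H$ is constant. With $\mathbf V^\dagger=\{W_H\}$, the rules add only $X_H\to Y$. The graph then makes $Z$ independent of $Y$ given the constant $X_H$, although $Y=Z$. So the second condition of adequacy is needed.

Suppose also that the context of $W$ is just $X_H$, so that its prescribed law is uniform. Intervening on the constant $W_H$ changes nothing in a high-level SCM. Consistency therefore forces the draw for $W$ to equal $0$ under $Z\gets0$. With such a coarse context, no consistent realization keeps the prescribed law after upstream interventions. ∎

## C Extended Discussion

### C.1 Related Works

Projected abstractions, the prescribed law, Algorithm 1 and the projected graph are due to XB. The substitution leading to Eq. 1 is standard (Lee & Bareinboim, 2019; Xia & Bareinboim, 2024). Drawing a low-level version of a treatment from its observed conditional law appears in VanderWeele & Hernán (2013) and Zhu et al. (2024). Beckers (2025) discusses probabilistic inverses of $\tau$ for counterfactuals. Eq. 4 and the first step in the proof of Prop. 1 are instances of the composition axiom of Galles & Pearl (1998).

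Eq. 5 specializes the maximal coupling of Levis et al. (2024, Example 3) to a target obtained by conditioning. They also note that the coupling does not affect mean outcomes in the absence of unmeasured confounding, which parallels the first part of Prop. 2. Our contribution is to use this coupling to repair the abstraction theorem and reduce its proof to Eq. 6.

XB consider natural values in their App. B.1 and set them aside for two reasons. The natural value may lie outside the requested class, and using it introduces confounding. Eq. 5 answers the first objection. For the second, Prop. 2 shows that with full contexts the confounding is invisible in $\mathcal L_2$, and Example 3 shows that it can be unavoidable in $\mathcal L_3$.

XB's own proof needs stability near its end. It constrains the unobserved inputs only at intervened clusters, and then identifies the resulting event with the high-level one. That step presumes that the other clusters decode to their natural values.

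### C.2 Limitations

Theorem 1 proves counterfactual consistency for stable realizations. For independent draws the general claim is false, and Props. 1 and 2 state what remains true.

For arbitrary contexts, Eq. 3 describes a draw when nothing upstream is intervened on. With full contexts the law holds after upstream interventions too, as the proof of Prop. 2 shows. Example 4 shows that this cannot be demanded of all contexts.

Theorem 2 is a soundness result for $\mathcal L_2$. We make no claim about minimality of the projected graph or about counterfactual identification.
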